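# A Sketching Method for Solving All AC Contingencies with Polylogarithmically Many Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking that an operating point of a power grid is secure requires one nonlinear AC power flow solution per contingency. With $m$ network elements and about $m$ contingencies, solving them separately takes at least order $m^2$ operations. We show that they can be solved together. Our model has losses, variable voltage magnitudes, arbitrary topology, and a smoothed disjunctive generator response (saturating droop and PV/PQ switching). A randomized algorithm performs $\tilde O(\epsilon^{-2})$ linear solves with the base case Jacobian, once, and then spends $\tilde O(\epsilon^{-2})$ operations on each contingency. It either returns all post-contingency voltages, all branch angle differences and the total penalty to accuracy $\epsilon$, or correctly reports that the contingency is not well conditioned. Here $\tilde O$ hides logarithms and a polynomial in a sensitivity bound and the inverse smoothing width. We also show that the exponent of $\epsilon$ is optimal for this output. Under the Strong Exponential Time Hypothesis, even deciding security to high precision needs essentially quadratic time.

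## 1 Introduction

This paper concerns the cost of contingency analysis. Every solver for security-constrained AC optimal power flow (SC-ACOPF) must find out what happens after each outage on a long list. Gholami et al. (2022) handle up to 30,000 buses and 22,000 contingencies. They smooth the disjunctive response of the generators, rank the contingencies by the power that the lost element carried, and solve them individually on a cluster. The ranking is fast, but it does not compute the effect of an outage on the rest of the network. The individual solves do, but each involves the whole network.

We prove that speed and a guarantee can be had together. For fixed accuracy and conditioning, the time per contingency depends on the size of the network only through logarithms.

### 1.1 Literature Review

Heuristic contingency ranking goes back to Ejebe and Wollenberg (1979). Concentric relaxation (Zaborszky et al. 1980), bounding (Brandwajn 1988) and network compression (Platbrood et al. 2014) restrict attention to the part of the grid that an outage affects most. That part need not be near the outage: if two regions are joined by two distant tie lines, the loss of one shifts its flow to the other. Aravena et al. (2022) survey SC-ACOPF solvers.

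Compensation methods (Alsaç et al. 1983) reuse one factorization for all contingencies. Artoisenet and Verstraete (2026) and Hunkemöller et al. (2026) give recent AC versions, which still perform network-sized solves for each contingency. Another recent approach certifies contingencies by bounding the error of a linear prediction (arXiv:2612.13377). We know of no earlier method that provably solves AC contingencies on arbitrary topologies, to a prescribed accuracy, in $o(m)$ time each.

Our tools come from randomized linear algebra. Spielman and Srivastava (2011) compressed the electrical flows of a linear network using a few solves, and Gao et al. (2021) used heavy-hitter sketches to locate large electrical flows. For the linear DC model, a result like ours follows directly from those ideas. The difficulty here is that the nonlinear terms are spread over the whole network and differ between contingencies. We treat them by combining precision sampling (Andoni et al. 2011), multilevel Monte Carlo (Heinrich 1998, Giles 2008) and length-squared column sampling (Frieze et al. 2004). Computing with implicitly represented vectors is in the spirit of Tang (2019).

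### 1.2 Contributions

- We solve all well-conditioned contingencies to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ base case solves in total and $\tilde O(\epsilon^{-2})$ operations each (Theorem 2). The error is measured against the solution of the nonlinear equations. The outages need not be small, and with high probability no answer is wrong.
- We bound the sensitivity parameter for a class of lossy networks by their effective resistance diameter, which is $O(\log m)$ for square lattices (Proposition 1).
- We show that $\epsilon^{-2}$ is optimal up to logarithms, and give a conditional quadratic lower bound at high precision (Theorem 7).

Section 2 describes the model and Section 3 states the main theorem. Sections 4 and 5 develop the algorithm, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

## 2 The Post-Contingency Model with Disjunctive Constraints

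### 2.1 Elements and Equations

We use the network of Gholami et al. (2022), with fixed shunts, at most one generator per bus, and no slack in the balance equations. We are given a base case $(\theta^0,v^0,p^0,q^0)$ that satisfies the balance equations and the generator limits. After an outage, a surviving generator $g$ at bus $i$ obeys
$$p_g=\mathrm{proj}_{[\underline p_g,\bar p_g]}(p_g^0+\alpha_g\Delta),\qquad q_g=\mathrm{proj}_{[\underline q_g,\bar q_g]}(q^0_g+t_g),\qquad v_i-v_i^0=q_g-q_g^0-t_g. \tag{2.1}$$
The participation factors $\alpha_g\ge0$ sum to one, and $\Delta$ is the system imbalance. The auxiliary variable $t_g$ parametrizes the three pieces of the PV/PQ disjunction.

Fix a smoothing width $\mu\in(0,1]$. For an interval $I\ni0$, replace $\mathrm{proj}_I(t)$ by
$$\int_0^t\max\{0,\,1-\mathrm{dist}(s,I)/\mu\}\,ds .$$
Call this function $\psi_g$ when $I=[\underline q_g,\bar q_g]-q_g^0$, and $\chi_g$ when $I=([\underline p_g,\bar p_g]-p^0_g)/\alpha_g$. Put $\chi_g=0$ if $\alpha_g=0$. The smoothed response is
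$$p_g=p_g^0+\alpha_g\chi_g(\Delta),\qquad q_g=q_g^0+\psi_g(t_g),\qquad v_i-v_i^0+t_g-\psi_g(t_g)=0. \tag{2.2}$$
Every solution of (2.2) satisfies (2.1) exactly once each limit is widened by a suitable amount of at most $\mu/2$. Gholami et al. use softplus smoothing. Ours keeps the base case an exact solution.

Let $x=(\delta\theta,\delta v,t,\Delta)$ be the deviation from the base case, with one reference angle fixed. The network consists of $m$ *elements*. Element $a$ has a local state $z_a=A_ax\in\mathbb R^3$ and an output $\phi_a(z_a)\in\mathbb R^4$, both padded with zeros.

| Element | Local state | Output |
|---|---|---|
| line or transformer $ij$ | $(\delta\theta_i-\delta\theta_j,\ \delta v_i,\ \delta v_j)$ | active and reactive flow at both ends |
| bus $i$ | $\delta v_i$ | active and reactive consumption |
| generator $g$ | $(\sqrt{\alpha_g}\,\Delta,\ t_g)$ | $(p_g,\ q_g,\ \psi_g(t_g))$ |
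| one dummy element | $\Delta$ | $0$ |

Each flow is a linear combination of $v_i^2$, $v_j^2$, $v_iv_j\cos(\theta_i-\theta_j)$ and $v_iv_j\sin(\theta_i-\theta_j)$. Each consumption is affine in $v_i^2$. We write $z=Ax\in\mathbb R^{3m}$ for the stacked local states. Unmarked norms are Euclidean or spectral.

A *contingency* $k$ is a set of branches and generators, and $\mathcal K$ is the list of contingencies. As in continuation power flow (Flueck and Dondeti 2000), we remove $k$ gradually by multiplying its outputs by $1-\tau$. The balance equations (outflow plus consumption minus generation) and the last equation of (2.2) form a square system
$$H(x,\tau):=H_0x+\sum_a(1-\tau\mathbf 1_{a\in k})\,C_a\phi_a(A_ax)=0. \tag{2.3}$$
Here $H_0x$ collects the terms $\delta v_i+t_g$, and each column of $C=[C_1\cdots C_m]$ is zero or a signed coordinate vector. We have $H(0,0)=0$. The base case Jacobian is $J=H_x(0,0)$.

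### 2.2 Regular Contingencies

The *sensitivity* $\sigma(x,\tau)$ is the largest Euclidean norm of a column of $AH_x(x,\tau)^{-1}$, and is infinite if $H_x$ is singular. These columns are the AC distribution factors: each is the response of all local states to a unit disturbance in one equation.

**Assumption 1.** For some $\kappa\ge1$, all network coefficients, generator limits and base case voltage magnitudes are at most $\kappa$ in absolute value. Each contingency has at most $\kappa$ elements, and $\sigma(0,0)\le\kappa$.

**Definition 1.** The *path* of $k$ is the continuous solution $x(\tau)$ of (2.3) with $x(0)=0$ along which $H_x$ is nonsingular. It is unique by the implicit function theorem. If it reaches $\tau=1$, the *post-contingency state* is $z_k=Ax(1)$. We call $k$ *$\kappa$-regular* if its path reaches $\tau=1$, with $\sigma\le\kappa$ and all $|v_i|\le\kappa$ along the way.

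Islanding and voltage collapse are thus irregular. To measure severity, let each element have a penalty $\pi_a:\mathbb R^3\to[0,\infty)$ with $\pi_a(0)=0$ and $(\kappa/\mu)$-Lipschitz gradient. The *severity* of $k$ is $c_k=\sum_{a\notin k}\pi_a(z_{k,a})$.

The condition number of $J$ grows polynomially with $m$ even on a lattice. The next result, which the algorithm does not need, shows that the sensitivity can be far smaller.

**Proposition 1.** For every $d\ge1$ there is $\eta_0>0$ with the following property. Consider a single outage $k$ and a point $(x,\tau)$. Let $\rho$ be the largest effective resistance between two buses when the surviving branches are unit resistors. Suppose that:

(a) Each bus has at most $d$ branches and is within $d$ surviving branches of a surviving generator with $\psi_g'(t_g)=1$. Also $\sum_{g\notin k}\alpha_g\chi_g'(\Delta)\ge1/d$.

(b) For each branch, $\phi_e'(z_e)$ is within $\eta_0$ of the derivative for a lossless line of susceptance magnitude $b_e\in[1,d]$, without charging, at unit voltages and zero angle difference. For each bus, $\|\phi_i'(z_i)\|\le\eta_0$.

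(c) Some vector $\lambda$ is orthogonal to all columns of $H_x(x,\tau)$ except that of $\Delta$. Its entries on the active balance rows are within $\eta_0$ of $1$, and those on the reactive balance rows are within $\eta_0$ of $0$.

Then $\sigma(x,\tau)=O(1+\rho)$, with a constant depending only on $d$.

The vector $\lambda$ consists of marginal loss factors, and (c) is automatic in a lossless network. The proof is in Section A.1.

## 3 Overall Algorithmic Structure

Fix $\epsilon,\delta\in(0,1)$ and put $\nu=(\mu\epsilon\delta/(2\kappa m|\mathcal K|))^{C_0}$ for a large absolute constant $C_0$. The notation $\tilde O$ hides a polynomial in $\kappa/\mu$ and $\log(1/\nu)$. An event holds *with high probability* (w.h.p.) if it fails with probability $\tilde O(\nu)$. All accuracies used below are at least $\epsilon/\tilde O(1)$. We choose $C_0$ so that terms of size $\tilde O(m^2\nu)$ are negligible against their squares. Real arithmetic, random sampling, and evaluation of elementary functions, $\phi_a$ and $\pi_a$ have unit cost.

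**Theorem 2.** Under Assumption 1, Algorithm 1 first performs $\tilde O(\epsilon^{-2})$ linear solves with $J^\top$ and $\tilde O(m\epsilon^{-2})$ other operations. It then uses $\tilde O(\epsilon^{-2})$ operations per contingency. With probability at least $1-\delta$, the following hold for all $k\in\mathcal K$.

1. If $k$ is $\kappa$-regular, it is not flagged.
2. If $k$ is not flagged, then $z_k$ exists. The algorithm returns a vector $\hat z$ with $\tilde O(\epsilon^{-2})$ nonzero entries and a number $\hat c$ such that
$$\max_a\|\hat z_a-z_{k,a}\|\le\epsilon,\qquad|\hat c-c_k|\le\epsilon .$$

The proof is in Section A.6. Flows are Lipschitz functions of the local states, so they are obtained to accuracy $\tilde O(\epsilon)$. Sorting by $\hat c$ orders correctly any two unflagged contingencies whose severities differ by more than $2\epsilon$. Given triangular factors of $J$ with $\tilde O(m)$ nonzeros, the total time is $\tilde O((m+|\mathcal K|)\epsilon^{-2})$.

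The algorithm works with a fixed-point form of (2.3). Define
$$r_a(y)=\phi_a(y)-\phi_a(0)-\phi_a'(0)y,\qquad F_\tau(z)_a=r_a(z_a)-\tau\mathbf 1_{a\in k}\phi_a(z_a),$$
$$G=-AJ^{-1}C,\qquad\Phi_\tau(z)=GF_\tau(z),\qquad K(z,\tau)=\Phi_\tau'(z).$$
The dense matrix $G$ is the same for all contingencies and is never formed. By Assumption 1,
$$\|Gw\|\le\kappa\|w\|_1. \tag{3.1}$$
We write $G_a$ and $K_a$ for the columns belonging to element $a$.

Let $R=80\kappa^5$. Choose $L\ge\kappa/\mu$ to bound $\phi_a$, $\phi'_a$ and the Lipschitz constant of $\phi_a'$ on the ball of radius $2R$, with outputs measured in $\ell_1$. The explicit formulas allow $L=\mathrm{poly}(\kappa/\mu)$. In particular, $y\mapsto\alpha_g\chi_g(y/\sqrt{\alpha_g})$ has a $(1/\mu)$-Lipschitz derivative. Set
$$\Lambda=2\kappa L(R+\kappa),\qquad\eta=10^{-4}\Lambda^{-4},\qquad h=1/\lceil\eta^{-2}\rceil .$$

**Proposition 3.** The map $x\mapsto Ax$ identifies solutions of (2.3) with fixed points of $\Phi_\tau$, and $H_x$ is nonsingular exactly when $I-K$ is. For $\|z\|,\|z'\|\le R$ and $\tau,\tau'\in[0,1]$,
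$$\|K(z,\tau)\|\le\Lambda,\qquad\|K_a(z,\tau)\|\le\Lambda\|z_a\|\quad(a\notin k),$$
$$\|K(z,\tau)-K(z',\tau')\|\le\Lambda(\|z-z'\|+|\tau-\tau'|),\qquad\|\Phi_\tau(z)-\Phi_{\tau'}(z)\|\le\Lambda|\tau-\tau'|.$$
If $k$ is $\kappa$-regular, then along its path $z(\tau)=Ax(\tau)$ we have $\|z(\tau)\|\le R/5$ and $\|(I-K)^{-1}\|\le\Lambda$.

The proof is in Section A.2. Every iterate will have the form $z=Gw$ with $w$ sparse, and only $w$ is stored. Physically, $z$ is the response of the linearized base case network to a few compensating injections.

**Algorithm 1: Overview**

1. Draw the random matrices $S$ used in Sections 4 and 5, and store the products $SG$.
2. For each $k\in\mathcal K$, set $\bar z=0$. For $\bar\tau=0,h,\dots,1-h$:
   - (a) Estimate $\|\bar z\|$ to relative error $1/10$. If the estimate exceeds $R/2$, flag $k$ and stop work on it.
   - (b) Compute the small matrix $B$ of Proposition 5. Unless $\|(I-B)^{-1}\|\le4\Lambda$, flag $k$ and stop work on it.
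   - (c) Using Proposition 6, replace $\bar z$ by a point within $h$ of $z(\bar\tau+h)$. In the last step, use accuracy $\epsilon/(2\Lambda)$ instead.
3. For each unflagged $k$, obtain $\hat z$ and $\hat c$ from Proposition 4.

## 4 Sampling the Nonlinear Terms

### 4.1 Linear Sketches

We use two standard facts. In both, $\xi\in(0,1]$.

**(S1) Sparse recovery** (Charikar et al. 2004, Larsen et al. 2016). There is a random matrix $S$ with $\tilde O(\xi^{-2})$ rows with the following property. For any fixed $y\in\mathbb R^{3m}$, one can compute from $Sy$, in time $\tilde O(\xi^{-2})$, a vector $\hat y$ with $\tilde O(\xi^{-2})$ nonzeros such that w.h.p. $\max_a\|\hat y_a-y_a\|\le\xi\|y\|$.

Since logarithms do not matter here, a simple construction suffices. Hash the coordinates with random signs into $O(\xi^{-2}\log m)$ buckets. For each bucket and bit position, store the two signed sums over indices whose bit is $0$ and $1$. By Chebyshev's inequality, the sums of larger magnitude spell out any given heavy index with probability at least $1/2$. Repeat $O(\log(m/\nu))$ times, and estimate the candidates by medians in an independent copy.

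**(S2) Subspace embedding** (see Woodruff 2014). A scaled Gaussian matrix $S$ with $\tilde O(q\xi^{-2})$ rows satisfies, w.h.p., $|\langle Sy,Sy'\rangle-\langle y,y'\rangle|\le\xi\|y\|\|y'\|$ for all $y,y'$ in a fixed subspace of dimension at most $q$.

Each row of $SG$ takes one solve with $J^\top$ and $O(m)$ other operations. The same holds for $SDG$ when $D$ is a diagonal matrix drawn in advance. Afterwards, sketching $Gw$ takes time proportional to the number of rows times the number $|w|$ of nonzeros of $w$.

Within the processing of one contingency, each use of a sketch has its own independent matrix, so its input is independent of it. The sequence of uses and their sizes are fixed in advance, and all contingencies share the same matrices. A routine has *cost* $T$ if it needs at most $T$ sketch rows and at most $T$ operations per contingency.

### 4.2 Multilevel Evaluation

An iterate of accuracy $\xi$ has about $\xi^{-2}$ compensating injections, and a sketch of that accuracy has about $\xi^{-2}$ rows. To avoid multiplying these two numbers, we keep the coarser iterates.

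**Definition 2.** A *ladder of width* $s\ge1$ for $z$ is a sequence $z^j=Gw^j$, $j\ge0$, equal to $z$ from some index on, such that
$$|w^j|\le s4^j,\qquad\|z^j-z^{j-1}\|\le R2^{-j},\qquad z^{-1}:=0.$$

Any $z=Gw$ with $\|z\|\le R$ has a constant ladder of width $1+|w|$.

To *read $Dz$ at level $j$*, apply (S1) with accuracy $2^{i-j}$ to $D(z^i-z^{i-1})$ for each $i\le j$, and add the results. This costs $\tilde O(s4^j)$. W.h.p. the sum $y^j$ satisfies
$$\max_a\|y^j_a-(Dz)_a\|\le\sum_{i=0}^j2^{i-j}\|D(z^i-z^{i-1})\|+\|D(z-z^j)\|. \tag{4.1}$$
For $D=I$, the right side is at most $(j+2)R2^{-j}$.

**Proposition 4.** Let $\|z\|\le R$, let a ladder of width $s$ for $z$ be given, and let $\xi\in(0,1]$. At cost $\tilde O(s\xi^{-2})$ one can compute $\hat z$, $w$ and $\hat c$ such that w.h.p.
$$\max_a\|\hat z_a-z_a\|\le\xi,\qquad\|Gw-\Phi_\tau(z)\|\le\xi,\qquad\Big|\hat c-\sum_{a\notin k}\pi_a(z_a)\Big|\le\xi .$$
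Both $\hat z$ and $w$ have $\tilde O(\xi^{-2})$ nonzeros, with a bound independent of $s$.

The proof is in Section A.3. It would not suffice to keep only the elements with large $z_a$, since many small changes in losses can add up to a large one. Instead we sample element $a$ with probability proportional to $\|z_a\|^2$, which matches the size of $r_a(z_a)$.

## 5 Continuation with a Sampled Jacobian

The map $\Phi_\tau$ need not be a contraction. Both the outage itself and a PV/PQ switch can change the Jacobian substantially. However, the change is nearly of low rank, and sampling finds its range.

**Proposition 5.** Let $\bar z=G\bar w$ with $|\bar w|=\tilde O(1)$ and $\|\bar z\|\le R-1$, and let $K=K(\bar z,\bar\tau)$. At cost $\tilde O(1)$ one can compute a matrix $W$ with $q=\tilde O(1)$ columns and $\tilde O(1)$ nonzero rows, and a $q\times q$ matrix $B$, with the following property. W.h.p. some matrix $U$ with orthonormal columns satisfies
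$$\|GW-U\|\le\eta^2,\qquad\|B-U^\top KU\|\le\eta^2,\qquad\|K-UU^\top K\|\le\eta^2 .$$
The bounds on the size of $W$ do not depend on $|\bar w|$.

The matrix $B$ serves both as a preconditioner and as a certificate that the path continues.

**Proposition 6.** Suppose that the path exists on $[0,\bar\tau]$, and that $\bar z=G\bar w$ satisfies $|\bar w|=\tilde O(1)$ and $\|\bar z-z(\bar\tau)\|\le h$. Then the following hold w.h.p.

1. If $k$ is $\kappa$-regular, it passes tests (a) and (b) of Algorithm 1.
2. If $k$ passes both tests, its path extends to $\bar\tau+h$. For $j\ge1$ with $2^j=\tilde O(1/\epsilon)$, one can compute at cost $\tilde O(4^j)$ a ladder of width $\tilde O(1)$ for a point $z^j=Gw^j$ with $\|z^j\|\le R$ and $\|z^j-z(\bar\tau+h)\|\le2^{-j}$. Moreover $|w^j|=\tilde O(4^j)$, with a bound independent of $|\bar w|$.

The proofs are in Sections A.4 and A.5.

## 6 Lower Bounds

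**Theorem 7.** Let $\mu=1$, and consider lists of $\kappa$-regular single-generator contingencies.

1. There are $c>0$ and arbitrarily large networks with $\kappa=O(\sqrt{\log m})$ and $\Theta(m)$ contingencies with the following property. Whenever $3m^{-1/2}\le\epsilon\le c/\log m$, every $z_k$ has $\Omega(\epsilon^{-2}/\log^3m)$ blocks of norm greater than $\epsilon$.
2. Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and let $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1+2\gamma_2<2$. Then no algorithm with running time $m^{\gamma_1}\epsilon^{-\gamma_2}\mathrm{poly}(\kappa)$ distinguishes these two cases: all post-contingency flows are at least $\epsilon$ below their limits, or some post-contingency flow exceeds its limit by $\epsilon$.

By part 1, merely writing down $\hat z$ takes nearly the time given in Theorem 2. Part 2 concerns the usual discrete machine model with rational inputs. It rules out time $m^{2-c}\,\mathrm{poly}(\kappa,\log(1/\epsilon))$ even for a yes-or-no answer. The proof is in Section A.7.

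## 7 Conclusion

Well-conditioned AC contingencies can be solved together, with a number of network-sized linear solves that is polylogarithmic in the length of the list. This gives a contingency ranking with an error guarantee, along with the post-contingency states themselves.

The result is asymptotic. We have not optimized the polynomial in $\kappa/\mu$, which has high degree, and we have not analyzed rounding errors or run experiments. The theorem evaluates a given base case and does not optimize it. It remains open whether the dependence on the smoothing width can be removed.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We may assume $\rho<\infty$. Constants depend only on $d$. Suppose $H_x\dot x=y$, where $\dot x=(\dot\theta,\dot v,\dot t,\dot\Delta)$, $y=(y^P,y^Q,y^V)$ and $\|y\|_1\le1$. Put $s_a=1-\tau\mathbf 1_{a\in k}$. Let $\mathcal L$ be the Laplacian with weights $s_eb_e$, and define
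$$E^2=\sum_{e=ij}s_e(\dot\theta_i-\dot\theta_j)^2+\|\dot v\|^2 .$$
Let $P_i$ and $Q_i$ be the linearized outflow plus consumption at bus $i$. By (b), $\|P-\mathcal L\dot\theta\|+\|Q-\mathcal L\dot v\|=O(\eta_0E)$.

Index generators by their buses. Put $\beta_i=s_g\alpha_g\chi_g'\ge0$ and $\gamma_i=s_g\psi_g'\in[0,1]$, with both zero at other buses. The equations are
$$P_i=\beta_i\dot\Delta+y_i^P,\qquad Q_i=\gamma_i\dot t_i+y_i^Q,\qquad\dot v_i=-(1-\gamma_i)\dot t_i+y_i^V, \tag{A.1}$$
the last at generator buses only.

1. *Voltages.* From (A.1), $\dot t_i=Q_i-y_i^Q-\dot v_i+y_i^V$, so $\|\dot t\|=O(E+1)$. Since $\gamma_i(1-\gamma_i)\ge0$,
$$\dot v^\top Q\le\sum_i\gamma_i\dot t_iy_i^V+\dot v^\top y^Q=O(E+1).$$
Hence $\dot v^\top\mathcal L\dot v=O(\eta_0E^2+E+1)$. Where $\gamma_i=1$ we have $\dot v_i=y_i^V$. The paths in (a) use each branch and generator $O(1)$ times. Summing along them gives
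$$\|\dot v\|^2=O(\dot v^\top\mathcal L\dot v+1)=O(\eta_0E^2+E+1).$$

2. *Angles.* Define the linear forms $T_i=\lambda_i^PP_i+\lambda_i^QQ_i+\lambda_i^V\dot v_i$, with $\lambda_i^V=0$ at buses without a generator. Condition (c) says that $\sum_iT_i$ vanishes identically in $(\dot\theta,\dot v)$, and that $\lambda_i^Q\gamma_i=\lambda_i^V(1-\gamma_i)$. The coefficient of $\dot v_i$ in $\sum_iT_i$ shows that $\lambda^V_i=O(\eta_0)$.

   By (A.1), $T_i=\lambda_i^P\beta_i\dot\Delta+f_i$ with $\|f\|_1\le2$. Summing over $i$ gives $\dot\Delta=O(1)$ and $\|T\|_1\le4$. Any two angles differ by at most $\sqrt\rho E$, so $\dot\theta^\top T\le4\sqrt\rho E$.

   On the other hand, $T=\mathcal L\dot\theta+X\dot\theta+X'\dot v$. The off-diagonal entries of $X$ and $X'$ are $O(\eta_0)\sum_{e=ij}s_e$. Both matrices have zero column sums, and $X$ has zero row sums. Therefore
$$\dot\theta^\top X\dot\theta=-\tfrac12\sum_{i,j}X_{ij}(\dot\theta_i-\dot\theta_j)^2\quad\text{and}\quad\dot\theta^\top X'\dot v=\sum_{i,j}X'_{ij}(\dot\theta_i-\dot\theta_j)\dot v_j$$
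are both $O(\eta_0E^2)$. It follows that $\dot\theta^\top\mathcal L\dot\theta=O(\eta_0E^2+\sqrt\rho E)$.

3. *Conclusion.* For small $\eta_0$, the two bounds give $E=O(\sqrt{1+\rho})$. The angle difference across an outaged branch is at most $\sqrt\rho E$. Hence $\|A\dot x\|=O(1+\rho)$. Since $A$ is injective, the case $y=0$ shows that the kernel of $H_x$ is bounded, and thus trivial. ∎

### A.2 Proof of Proposition 3

We have $H(x,\tau)=Jx+CF_\tau(Ax)$. So $x\mapsto Ax$ and $z\mapsto-J^{-1}CF_\tau(z)$ are continuous, mutually inverse maps between the two solution sets. Since $H_x=J+CF_\tau'A$, the Sylvester and Woodbury identities give
$$\det H_x=\det J\,\det(I-K),\qquad(I-K)^{-1}=I-AH_x^{-1}CF_\tau' . \tag{A.2}$$

Block $a$ of $F_\tau'(z)$ has norm at most $L\|z_a\|+L\mathbf 1_{a\in k}$ from $\ell_2$ to $\ell_1$. By Cauchy–Schwarz,
$$\|F_\tau'(z)y\|_1\le L(R+\kappa)\|y\|,$$
$$\|(F'_\tau(z)-F'_{\tau'}(z'))y\|_1\le L(2\|z-z'\|+\kappa|\tau-\tau'|)\|y\| .$$
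Also $\|F_\tau(z)-F_{\tau'}(z)\|_1\le\kappa L|\tau-\tau'|$. The four bounds now follow from (3.1).

Along a regular path, $z'(\tau)=AH_x^{-1}\sum_{a\in k}C_a\phi_a(z_a)$ and $\|\phi_a(z_a)\|_1\le16\kappa^3$. Thus $\|z(\tau)\|\le16\kappa^5=R/5$. Finally, (A.2) gives $\|(I-K)^{-1}\|\le1+\kappa L(R+\kappa)\le\Lambda$. ∎

### A.3 Proof of Proposition 4

The vector $\hat z$ comes from (4.1) with $D=I$. Reading $z$ to accuracy $\xi/(2\kappa^2L)$ also gives the outage part of $\Phi_\tau(z)$ with error at most $\xi/2$. After halving $\xi$, it remains to approximate $Gr(z)$ and the total penalty.

1. *A sparse estimator.* Draw independent uniform variables $u_a\in(0,1)$, and let $D$ multiply block $a$ by $\max\{u_a,\nu\}^{-1/2}$. For fixed $y$,
$$\mathbb E\|Dy\|^2=(1+\ln(1/\nu))\|y\|^2. \tag{A.3}$$
Fix a Lipschitz function $\omega\ge0$ that vanishes outside $(1,2)$ and satisfies $\int2\omega(t)\,dt/t=1$. Define
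$$Y(y)_a=\mathbf 1_{u_a\ge\nu}\;u_a^{-1}\,\omega(\|y_a\|/R)\;r_a(\sqrt{u_a}\,y_a).$$
The function $r_a$ and its derivative vanish at zero, and $r_a'$ is $L$-Lipschitz on the ball of radius $2R$. So each block of $Y$ is bounded by $O(LR^2)$ and is $O(LR)$-Lipschitz, uniformly in $u_a$.

   The substitution $t=\|z_a\|/(R\sqrt{u_a})$ gives
$$\mathbb E\,Y(Dz)_a=r_a(z_a)\int_{\|z_a\|/R}^{\|z_a\|/(R\sqrt\nu)}\frac{2\omega(t)}t\,dt .$$
The integral lies in $[0,1]$, and equals one if $\|z_a\|\ge2R\sqrt\nu$. Hence
$$\|\mathbb E\,Y(Dz)-r(z)\|_1\le2mLR^2\nu. \tag{A.4}$$

2. *Stability.* The events $\|(Dz)_a\|\ge R/2$ are independent, and their probabilities sum to at most $4\|z\|^2/R^2\le4$. By the Chernoff bound, w.h.p. at most $n_0=O(\log(1/\nu))$ of them occur.

   Let $\hat Y(y)=Y(y)$ if at most $n_0$ blocks of $y$ have norm at least $R$, and let $\hat Y(y)=0$ otherwise. On the event above, for every $y$,
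$$\|\hat Y(y)-Y(Dz)\|_1\le O(LRn_0)\max_a\|y_a-(Dz)_a\|. \tag{A.5}$$
Indeed, if the maximum is at most $R/2$, only the blocks just counted contribute, and the Lipschitz bound applies. Otherwise it suffices that both vectors have $\ell_1$ norm $O(LR^2n_0)$.

3. *Levels.* Let $Y_j=\hat Y(y^j)$, where $y^j$ is a reading of $Dz$ at level $j$. By (A.3) and Minkowski's inequality, the right side of (4.1) has root mean square at most $(j+2)R2^{-j}\sqrt{1+\ln(1/\nu)}$. When (4.1) or (A.5) fails, we still have $\|Y_j-Y(Dz)\|_1=O(mLR^2)$. So for $2^j=\tilde O(1/\xi)$,
$$\mathbb E\|Y_j-Y(Dz)\|_1^2=\tilde O(4^{-j})+\tilde O(m^2\nu)=\tilde O(4^{-j}). \tag{A.6}$$
Let $Z_0=Y_0$ and $Z_j=Y_j-Y_{j-1}$, where both terms use the same $u$. Then $\mathbb E\|Z_j\|_1^2=\tilde O(4^{-j})$. One copy of $Z_j$ has at most $8n_0$ nonzeros and costs $\tilde O(s4^j)$.

4. *Averaging.* For $j=0,\dots,\ell$, average $4^{\ell-j}$ copies of $Z_j$, all independent, and let $w$ be the sum of these averages. It has $\tilde O(4^\ell)$ nonzeros and costs $\tilde O(s4^\ell)$. Its mean is $\mathbb EY_\ell$, so (A.4) and (A.6) give $\|G(\mathbb Ew-r(z))\|=\tilde O(2^{-\ell})$. By independence and (3.1),
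$$\mathbb E\|G(w-\mathbb Ew)\|^2\le\kappa^2\sum_{j=0}^\ell4^{j-\ell}\,\mathbb E\|Z_j\|_1^2=\tilde O(4^{-\ell}).$$
Thus some $\ell$ with $2^\ell=\tilde O(1/\xi)$ gives $\|Gw-Gr(z)\|\le\xi/10$ with probability at least $9/10$.

5. *High probability.* Produce $O(\log(1/\nu))$ independent candidates $Gw$. W.h.p. more than half have error at most $\xi/10$. Estimate their pairwise distances to relative error $1/10$ by (S2). Select a candidate whose estimated distance to more than half of the candidates is at most $\xi/4$. Every accurate candidate qualifies. Every qualifying candidate is within $\xi/3$ of an accurate one, and so has error at most $\xi$.

For the penalty, note that $\nabla\pi_a(0)=0$, since zero minimizes $\pi_a$. Repeat steps 1–4 with $\mathbf 1_{a\notin k}\pi_a$ in place of $r_a$. In step 4, sum the entries of $w$ instead of applying $G$. Then take the median of $O(\log(1/\nu))$ repetitions. ∎

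### A.4 Proof of Proposition 5

Put $\xi=\eta^2$ and $\beta=120\Lambda^4R^2\xi^{-4}$.

1. *Sampling the range.* Draw $u$ and $D$ as in Section A.3. Let $\mathcal I=\{a\notin k:\beta\|\bar z_a\|^2\ge\nu\}$. Call $a\in\mathcal I$ *sampled* if $u_a\le p_a:=\min\{1,\beta\|\bar z_a\|^2\}$. The terms of
$$X=\sum_{a\in\mathcal I}\big(1-\mathbf 1_{u_a\le p_a}/p_a\big)K_aK_a^\top$$
are independent and centered. By Proposition 3,
$$\mathbb E\|X\|_F^2\le\sum_{a\in\mathcal I,\ p_a<1}3\Lambda^4\|\bar z_a\|^4/p_a\le3\Lambda^4R^2/\beta=\xi^4/40 .$$
So $\|X\|\le\xi^2/2$ with probability at least $9/10$.

   Let $\Pi$ be the orthogonal projector onto any subspace containing the range of $G_a$ for all sampled $a$ and all $a\in k$. Then $(I-\Pi)K_a=0$ for those $a$. Since $KK^\top=\sum_aK_aK_a^\top$,
$$\|(I-\Pi)K\|^2\le\|X\|+m\Lambda^2\nu\le\xi^2 .$$

2. *Finding the sample.* Every sampled $a$ has $\|(D\bar z)_a\|\ge\beta^{-1/2}$. By (A.3), $\|D\bar z\|=\tilde O(1)$ with probability at least $9/10$. In that case (S1), with accuracy $1/\tilde O(1)$, w.h.p. returns a vector that is nonzero on every sampled block.

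   Let $\mathcal S$ consist of $k$ and the nonzero blocks from $O(\log(1/\nu))$ independent trials. Its size is $\tilde O(1)$, independently of $|\bar w|$. Let $V$ be the span of the columns of $G_a$ for $a\in\mathcal S$. W.h.p. some trial succeeds, and then the projector onto $V$ satisfies $\|(I-\Pi)K\|\le\xi$.

3. *A basis.* Take $S$ from (S2) for $V$, with accuracy $\xi'$ much smaller than $\xi/\Lambda$. Gram–Schmidt on the sketched columns gives $W$, with rows supported on $\mathcal S$, such that $SGW$ is an orthonormal basis of $SV$. Then $GW$ is a basis of $V$ with singular values $1\pm O(\xi')$. Its polar factor $U$ satisfies $UU^\top=\Pi$ and $\|GW-U\|=O(\xi')$.

4. *The small matrix.* Let $y$ be a column of $GW$, so $\|y\|\le2$. For $0<\zeta\le1/2$, the quotient $(\Phi_{\bar\tau}(\bar z+\zeta y)-\Phi_{\bar\tau}(\bar z))/\zeta$ is within $2\Lambda\zeta$ of $Ky$. Evaluate both terms to accuracy $\zeta^2$ by Proposition 4, using constant ladders. Then estimate the inner products with the columns of $GW$ by (S2), with accuracy $\zeta$. This gives every entry of $(GW)^\top K(GW)$ with error $O(\Lambda\zeta)$. The resulting matrix $B$ satisfies $\|B-U^\top KU\|=O(q\Lambda\zeta+\Lambda\xi')$. Suitable $\zeta,\xi'=1/\tilde O(1)$ make this at most $\xi$. ∎

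### A.5 Proof of Proposition 6

Test (a) is carried out by (S2). A regular contingency passes it because $\|\bar z\|\le R/5+h$. Any contingency that passes has $\|\bar z\|\le0.6R$, so Proposition 5 applies. With $\Pi=UU^\top$, write
$$K=UBU^\top+\Pi K(I-\Pi)+E,\qquad\|E\|\le2\eta^2. \tag{A.7}$$

1. *Regular contingencies pass test (b).* By Proposition 3, the least singular value of $I-K$ is at least $1/\Lambda-\Lambda h\ge1/(2\Lambda)$. For a unit vector $b$, (A.7) gives $(I-K)Ub=U(I-B)b-EUb$. Hence $\|(I-B)b\|\ge1/(2\Lambda)-2\eta^2\ge1/(4\Lambda)$.

2. *A contraction.* From now on assume only that both tests are passed. Put
$$Q=(I-B)^{-1}-I,\qquad N=I+UQU^\top=(I-UBU^\top)^{-1},\qquad M=N\Pi K(I-\Pi).$$
Then $\|N\|\le4\Lambda$ and $\|M\|\le4\Lambda^2$. Also $M^2=0$, because $N$ preserves the range of $\Pi$. The norm $\|y\|_*=\|y\|+8\|My\|$ therefore satisfies
$$\|y\|\le\|y\|_*\le33\Lambda^2\|y\|,\qquad\|My\|_*\le\tfrac18\|y\|_* .$$
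The map
$$\Psi_\tau(z)=z-N(z-\Phi_\tau(z))=\Phi_\tau(z)+UQU^\top(\Phi_\tau(z)-z)$$
has the same fixed points as $\Phi_\tau$. By (A.7), its derivative is $M+N(E+K(z,\tau)-K)$.

   Let $\mathcal B=\{z:\|z-\bar z\|_*\le\eta\}$ and $\tau\in[\bar\tau,\bar\tau+h]$. On $\mathcal B$, the second term of the derivative has spectral norm at most $16\Lambda^2\eta$. Its operator norm for $\|\cdot\|_*$ is thus at most $528\Lambda^4\eta<1/8$. So $\Psi_\tau$ is a $\frac14$-contraction on $\mathcal B$.

3. *The path continues.* Since $z(\bar\tau)$ is a fixed point of $\Phi_{\bar\tau}$, we have $\|\bar z-\Phi_\tau(\bar z)\|\le3\Lambda h$. Hence $\|\Psi_\tau(\bar z)-\bar z\|_*\le396\Lambda^4h\le\eta/4$. It follows that $\Psi_\tau$ maps $\mathcal B$ into itself and has a unique fixed point there, within $\eta/3$ of $\bar z$ in $\|\cdot\|_*$.

   This fixed point is continuous in $\tau$. At $\bar\tau$ it equals $z(\bar\tau)$, which lies in $\mathcal B$. The matrix $I-K(z,\tau)=N^{-1}(I-\Psi_\tau'(z))$ is invertible on $\mathcal B$. So the path extends to $\bar\tau+h$.

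4. *The iteration.* Let $\tau=\bar\tau+h$, $z^*=z(\tau)$ and $z^0=\bar z$. We construct $z^j=Gw^j$ with
$$\|z^j-z^*\|_*\le\eta2^{-j-1}. \tag{A.8}$$
This holds for $j=0$. It implies that the iterates lie in $\mathcal B$ and have increments small enough to form a ladder.

   Given the ladder $z^0,\dots,z^j$, Proposition 4 yields $w'$ with $\|Gw'-\Phi_\tau(z^j)\|\le\eta^22^{-j}$. The vector $y=Gw'-z^j$ has $\|y\|\le2^{-j}$. Apply (S2), with accuracy $\eta^2$, to the span of $y$ and the columns of $GW$. This gives $b$ with $\|b-U^\top y\|\le3\eta^2\|y\|$. Set
$$w^{j+1}=w'+WQb .$$
Using $\|Q\|\le5\Lambda$, $\|b\|\le2\|y\|$ and $\|GW-U\|\le\eta^2$, we obtain
$$\|z^{j+1}-\Psi_\tau(z^j)\|\le4\Lambda\eta^22^{-j}+\|GWQb-UQU^\top y\|\le29\Lambda\eta^22^{-j}.$$
In $\|\cdot\|_*$, this error is at most $957\Lambda^3\eta^22^{-j}\le\eta2^{-j-3}$. Together with the contraction, this proves (A.8) for $j+1$.

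   The number of nonzeros of $w^{j+1}$ is at most $|w'|$ plus the number of nonzero rows of $W$. This is $\tilde O(4^j)$, independently of earlier iterates. The ladder therefore has width $\tilde O(1)$, and iteration $j$ costs $\tilde O(4^j)$. ∎

### A.6 Proof of Theorem 2

At $\bar\tau=0$ we have $\bar z=z(0)=0$. Proposition 6 maintains its own hypotheses through the $1/h=\tilde O(1)$ steps, with a bound on $|\bar w|$ that does not grow from step to step. So a regular contingency is never flagged, and the path of an unflagged contingency reaches $\tau=1$.

Every step but the last costs $\tilde O(1)$. The last costs $\tilde O(\epsilon^{-2})$ and produces a ladder of width $\tilde O(1)$ for a point within $\epsilon/(2\Lambda)$ of $z_k$. On the ball of radius $R$, the total penalty has Lipschitz constant at most $LR\le\Lambda$. Proposition 4 with $\xi=\epsilon/2$ therefore gives the required $\hat z$ and $\hat c$.

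The total number of sketch rows is $\tilde O(\epsilon^{-2})$, which gives the preprocessing bound. Each contingency fails with probability $\tilde O(\nu)$. A union bound over $\mathcal K$ completes the proof. ∎

### A.7 Proof of Theorem 7

Both constructions use lossless lines of unit susceptance, no shunts, and generator limits $\pm2$. In the base case, $v=1$, $\theta=0$ and $q=0$. Each generator on the contingency list produces a small amount $p$, which is consumed at its own bus. All other loads and outputs are zero.

In both networks, generator buses have degree at most some $d_0$, and the surviving participation factors sum to at least $1/2$. Moreover, every neighbor of a bus without a surviving generator has a surviving generator.

1. *Small outages are regular.* At $x=0$, equations (A.1) decouple, with $P=\mathcal L\dot\theta$ and $Q=\mathcal L\dot v$. Let $y$ be a coordinate vector. The active equations give $|\dot\Delta|\le2$ and $\dot\theta^\top\mathcal L\dot\theta\le\rho$.

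   At surviving generators, $\dot v_i=y_i^V$. At buses without a generator, $|\dot v_i|\le1/\deg(i)$, and at most $d_0$ of these values are nonzero. At the lost generator, $(\dot v_i,\dot t_i)$ solves a $2\times2$ system with determinant $\deg(i)(1-\gamma_i)+\gamma_i\ge1$. Thus $\sum_i\deg(i)\dot v_i^2$ and $\|\dot t\|^2$ are at most $\mathrm{poly}(d_0)$. So for all $\tau$,
$$\sigma(0,\tau)\le\sigma_0:=\mathrm{poly}(d_0)\sqrt{1+\rho}.$$

   Next, $\|H(0,\tau)\|_1\le p$. For $z=Ax$ with $\|z\|\le1$,
$$\|H(x,\tau)-H(0,\tau)-H_x(0,\tau)x\|_1=O(\|z\|^2),$$
$$\|(H_x(x,\tau)-H_x(0,\tau))\dot x\|_1=O(\|z\|\|A\dot x\|).$$
Hence, for a small constant $c'$, every solution with $\|z\|\le c'/\sigma_0$ has $\sigma\le2\sigma_0$ and $\|z\|\le2\sigma_0p$. If $p\le c'/(4\sigma_0^2)$, the path cannot leave this region, so it reaches $\tau=1$. The contingency is then $O(\sigma_0)$-regular, and $z_k$ is within $O(\sigma_0^3p^2)$ of the solution of the linearized equations. That solution is the DC power flow, with no voltage deviations.

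2. *Output size.* Take the $n\times n$ torus with a listed generator at every bus and $\alpha_g=1/n^2$. Then $m=4n^2+1$ and $\rho=O(\log n)$, so we can take $p=\Theta(1/\log n)$. Let $r_0=\lfloor p/(96\epsilon)\rfloor$. In the stated range of $\epsilon$, we have $1\le r_0\le n/96$.

   For $1\le r\le r_0$, the square of radius $r$ around the lost generator imports at least $p/2$ through at most $12r$ lines. Each active flow is at most twice the angle difference in absolute value. So the lines with angle difference at most $\epsilon$ carry at most $24r\epsilon\le p/4$.

   These cuts are disjoint. The absolute angle differences exceeding $\epsilon$ therefore sum to at least $r_0p/8$. By Cauchy–Schwarz and $\|z_k\|\le2\sigma_0p$, their number is at least $(r_0/(16\sigma_0))^2=\Omega(\epsilon^{-2}/\log^3m)$.

3. *Hardness.* Consider $n$ nonempty sets $X$ and $n$ sets $Y$, all subsets of $\{1,\dots,d\}$, where $d=\lceil\log^2n\rceil$. Deciding whether some $X$ is contained in some $Y$ is the orthogonal vectors problem, after complementing the sets $Y$. Under SETH it needs time $n^{2-o(1)}$ (Williams 2005).

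   Create hub buses $1,\dots,d$ and a bus $0$, none with a generator. All other buses have generators.
   - Join each hub to bus $0$ by $n'=40nd^2$ disjoint paths of length two.
   - For each $X$, join a new bus to the hubs in $X$, and attach to it a pendant bus with a listed generator.
   - For each $Y$, join a new bus to the hubs in $Y$, and to bus $0$ by a *monitored* line.
   - Attach to bus $0$ a pendant generator with participation factor one.

   Then $m=O(nd^3)$, $\rho=O(1)$ and $\sigma_0=\mathrm{poly}(d)$.

   In the DC equations for the outage belonging to $X$, ground bus $0$ and eliminate all remaining buses except the hubs. The hub angles solve
$$\Big(\frac{n'}2I+E\Big)\theta=-\frac{p\,\mathbf 1_X}{|X|},\qquad0\preceq E\preceq2nI .$$
The flow on the monitored line of $Y$ is $\sum_{j\in Y}\theta_j/(|Y|+1)$. Up to sign, this equals
$$\frac{2p}{n'(|Y|+1)}\left(\frac{|X\cap Y|}{|X|}+\zeta\right),\qquad|\zeta|\le\frac{4n\sqrt d}{n'}\le\frac1{10d}.$$
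The ratio $|X\cap Y|/|X|$ is $1$ if $X\subseteq Y$, and at most $1-1/d$ otherwise. Give this line the limit $\frac{2p}{n'(|Y|+1)}\left(1-\frac1{2d}\right)$, and give all unmonitored lines the limit $2$.

   In the DC model, a limit is exceeded exactly when some $X\subseteq Y$, and the margin in both cases is $\Omega(p/(nd^4))$. Choose $p=1/(nd^{C_1})$ for a large constant $C_1$. By step 1, the AC flows differ from the DC flows by $O(\sigma_0^3p^2)$, which is less than half this margin.

   We obtain an instance with $m=n^{1+o(1)}$, $\epsilon=n^{-2-o(1)}$ and $\kappa=n^{o(1)}$. The assumed algorithm would decide it in time $n^{\gamma_1+2\gamma_2+o(1)}$, a contradiction. ∎
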